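# Convergence of the Mean Doubly Augmented Lagrangian Method for ℓ₀ Analysis-based Image Restoration, for Almost Every Regularization Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean doubly augmented Lagrangian (MDAL) method is a standard solver for ℓ₀ image restoration in wavelet tight frames. Its iterates oscillate and their arithmetic means appear to converge, but this has remained unproved since the method was published in 2013. We settle the question for the ℓ₀, truncated ℓ₀ and ℓ₂-relaxed analysis models. Fix any tight frame, degradation matrix, observation and penalty parameters. For every regularization parameter outside a set of Hausdorff dimension zero, the iterates from every initial point approach a periodic sequence at a linear rate, and their means converge at the rate $O(1/k)$. The constants depend on the instance and are not explicit. The exceptional set cannot be removed: we construct a denoising problem with five frame coefficients on which the means diverge whenever the proximal parameter is small. The main difficulty is that redundancy gives the affine branches of the iteration neutral directions that vary from branch to branch, so the iteration is not a piecewise contraction.

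*Keywords:* Wavelet tight frame, Image restoration, Hard thresholding, Augmented Lagrangian method, Asymptotic periodicity

## 1. Introduction

An image restoration problem asks for an image $x\in\mathbb R^N$, given the observation

$$y=Ax+\omega ,$$

where $\omega$ is noise and $A\in\mathbb R^{m\times N}$ represents, for example, a blur or a loss of pixels. Analysis-based methods use the sparsity of $Dx$, where $D\in\mathbb R^{M\times N}$ is usually a redundant tight frame, so that $D^TD=I$ and $M>N$. The nonconvex models considered here have the form

$$\min_x\ \tfrac12\|Ax-y\|_2^2+\sum_{i\in T}\psi_i\big((Dx)_i\big),\qquad \psi_i(t)=\min\{\lambda\alpha_i,\tfrac\beta2t^2\}. \tag{1}$$

Here $\lambda>0$ is the regularization parameter, the $\alpha_i>0$ are fixed weights, and $T$ is the set of penalized coefficients. We allow $\beta=\infty$, in which case $\psi_i(t)=\lambda\alpha_i$ for $t\ne0$ and $\psi_i(0)=0$.

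For $\mu>0$ and $\gamma\ge0$, the MDAL method of Dong and Zhang [2] computes

$$\begin{cases}
x^{k+1}=\operatorname{argmin}_x\ \frac12\|Ax-y\|_2^2+\frac\mu2\|Dx-a^k+v^k\|_2^2+\frac\gamma2\|x-x^k\|_2^2,\\[2pt]
a^{k+1}\in\operatorname{argmin}_a\ \sum_{i\in T}\psi_i(a_i)+\frac\mu2\|a-Dx^{k+1}-v^k\|_2^2+\frac\gamma2\|a-a^k\|_2^2,\\[2pt]
v^{k+1}=v^k+Dx^{k+1}-a^{k+1},
\end{cases}\tag{2}$$

and returns the mean $\bar x^k=\frac1{k+1}\sum_{j=0}^kx^j$. He, Wang, Liu, Wang and Gao [1] point out that no convergence analysis is available, either for this method or for its truncated variant [3]. They obtain a guarantee by passing to a relaxed model and a different algorithm.

In this paper we analyze (2) itself. The main contributions are as follows.

- **Convergence.** For any tight frame and any $A,y,T,\beta,\mu,\gamma$, and for all $\lambda$ outside a set of Hausdorff dimension zero, every run of (2) is asymptotically periodic and $\bar x^k$ converges at the rate $O(1/k)$ (Theorem 3.1). For each fixed $\lambda$, the same holds for almost every $y$, and hence with probability one under Gaussian noise (Corollary 3.2).
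- **The limit.** For fixed data and initial point, the limit is locally constant in $\lambda$ outside a set of dimension zero. For $\beta=\infty$ we give the optimality-type conditions it satisfies (Proposition 3.3). It need not be a local minimizer of (1).
- **Sharpness.** Convergence for every $\lambda$ is false. For all small $\gamma\geq 0$ and $\mu=1-\gamma$, there is a denoising problem in a redundant tight frame on which the means diverge (Theorem 4.1).

Section 2 reviews related work. Section 3 contains the convergence analysis, Section 4 gives the examples, and Section 5 concludes.

## 2. Related work

### 2.1. ℓ₀, truncated ℓ₀ and ℓ₂-relaxed models

With $\beta=\infty$, problem (1) is the ℓ₀ analysis model of Zhang, Dong and Lu [4]. Removing from $T$ the support detected in a reference image gives the truncated model of [3]. A finite $\beta$ gives, after elimination of the auxiliary coefficients, Portilla's ℓ₂-relaxed model [5] and the relaxed truncated model of [1].

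The relaxed models admit alternating descent methods with convergence proofs [6, 1], where [1] assumes $A^TA\succ0$. Those proofs use a decreasing objective and show that the thresholding pattern becomes constant. For (2) the pattern need not become constant.

### 2.2. Nonconvex ADMM

Iteration (2) is a proximal alternating direction method of multipliers (ADMM). For convex penalties its analysis rests on firm nonexpansiveness [7, 8]. For nonconvex penalties, the results of Li and Pong [9] and of Boţ and Nguyen [10] assume a surjective analysis operator and a sufficiently large penalty parameter.

A redundant frame is never surjective, and MDAL is run with small parameters, such as $\mu=0.01$ and $\gamma=0.003$ in [3]. Moreover, no argument giving convergence of the iterates can cover MDAL in general, since the iterates can fail to converge on a whole interval of values of $\lambda$ (Section 4.1).

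### 2.3. Piecewise contractions

Maps that are strict contractions on each piece of a partition are asymptotically periodic for typical parameters in several settings. Bruin and Deane [11] treat planar families, and Nogueira, Pires and Rosales [12] treat the interval. Gaivão [13] obtains an exceptional set of dimension zero for affine interval maps. Gaivão and Pires [14] and Jain and Liverani [15] treat higher dimensions. From this literature we take the general plan of showing that limit sets are so small that a typical discontinuity misses them.

These results do not apply to MDAL. Suppose $\beta=\infty$ and the rows of $D$ belonging to the discarded coefficients are linearly dependent, as they must be once more than $N$ coefficients are discarded. Then the corresponding branch of (2) has the eigenvalue $1$, so it is not a strict contraction in any norm. A singular $A$ can create further neutral directions. All these directions change with the thresholding pattern, and an orbit can spend arbitrarily long times without contracting them.

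## 3. Convergence of the MDAL method

### 3.1. Main results

Throughout, we assume that

$$Q:=A^TA+\mu D^TD+\gamma I\quad\text{is invertible.}\tag{3}$$

This is automatic if $D$ is a tight frame or if $\gamma>0$. Put $\sigma=\mu+\gamma$ and $\theta=\sigma/(\sigma+\beta)\in[0,1)$, and define

$$p^k=Dx^{k+1}+v^k,\qquad z^k=(\mu p^k+\gamma a^k)/\sigma .$$

For $i\in T$, the second step of (2) minimizes $\psi_i(t)+\frac\sigma2(t-z_i^k)^2$. The two candidates are $t=z_i^k$ and $t=\theta z_i^k$. Comparing them, we find that the coefficient is kept if

$$\varphi_i:=\frac{\sigma(1-\theta)}{2\alpha_i}z_i^2\tag{4}$$

exceeds $\lambda$ at $z=z^k$, and is multiplied by $\theta$ if $\varphi_i<\lambda$. In a tie either choice is allowed. The *pattern* $P_k\subset T$ is the set of kept coefficients. Thus $a^{k+1}=\Theta_{P_k}z^k$, where $\Theta_P$ is diagonal with entries $\theta$ on $T\setminus P$ and $1$ elsewhere.

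**Theorem 3.1.** *Fix $A,D,y,T,(\alpha_i)$, $\beta\in(0,\infty]$, $\mu>0$ and $\gamma\ge0$ satisfying (3). There is a set $E\subset(0,\infty)$ of Hausdorff dimension zero such that the following hold for every $\lambda\notin E$, every initial point and every choice at ties.*

1. *The sequence $(P_k)$ is eventually periodic, and $(x^k,a^k,v^k)$ differs from a periodic sequence by $O(\varrho^k)$ for some $\varrho<1$.*
2. *The means of $(x^k,a^k,v^k)$ converge to a limit $(x^*,a^*,v^*)$ with error $O(1/k)$. The binomial means $2^{-k}\sum_{j=0}^k\binom kjx^j$ converge to $x^*$ at a linear rate.*

**Corollary 3.2.** *Fix $A,D,(\alpha_i),\beta,\mu,\gamma$ satisfying (3), and fix any $\lambda>0$. For almost every $y\in\mathbb R^m$, conclusions 1 and 2 hold for all $T$ and all initial points.*

In particular, $T$ and the initial point may be computed from $y$ by an arbitrary first-pass method, as in [1, 3].

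**Proposition 3.3.** *Assume the setting of Theorem 3.1.*

(a) *Fix the initial point. There is an open set of $\lambda$, whose complement has Hausdorff dimension zero, on which the means converge and $x^*$ is locally constant in $\lambda$. At each such $\lambda$, the limit $x^*$ is locally a linear function of $y$ and the initial point.*

(b) *Let $\beta=\infty$ and $\lambda\notin E$, and let $f_i$ be the frequency with which coefficient $i$ is kept, with $f_i=1$ for $i\notin T$. Then*

$$a^*=Dx^*,\qquad A^T(Ax^*-y)+\mu D^Tv^*=0,\qquad \mu|v_i^*|\le(1-f_i)\sqrt{2\lambda\alpha_i\sigma},$$

*and $a_i^*=0$ whenever $f_i=0$. If every $f_i$ is $0$ or $1$, then $x^*$ is a local minimizer of (1).*

### 3.2. The iteration as a switched affine system

We first isolate the structure needed in the proof. Let $X$ be a finite-dimensional Euclidean space and $T$ a finite set. Suppose we are given polynomials $\varphi_i$ on $X$ for $i\in T$, and affine maps $F_P(\xi)=L_P\xi+b_P$ for $P\subset T$. Write $Z_P=\ker(I-L_P)$.

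A *cube* is a family $C=\{P:P^-\subset P\subset P^+\}$, where $P^-\subset P^+\subset T$. Its free indices are $J(C)=P^+\setminus P^-$, and we put $Z_C=\bigcap_{P\in C}Z_P$. A nonempty family of patterns *spans* the smallest cube that contains it. We use two hypotheses.

**(H1)** For all $P$ and $\xi$, we have $\|L_P\xi\|^2+\|\xi-L_P\xi\|^2\le\|\xi\|^2$ and $b_P\perp Z_P$.

**(H2)** If $\mathcal B$ spans $C$, then $\bigcap_{P\in\mathcal B}Z_P=Z_C$. Moreover, $\varphi_i(\xi+\eta)=\varphi_i(\xi)$ for all $\xi\in X$, $\eta\in Z_C$ and $i\in J(C)$.

Thus a direction that is neutral throughout a stretch of time is invisible to the coefficients that switch during that stretch.

An *orbit at level $\lambda$* is a sequence $\xi^{k+1}=F_{P_k}(\xi^k)$ such that, for each $i\in T$,

$$\varphi_i(\xi^k)>\lambda\ \Rightarrow\ i\in P_k,\qquad \varphi_i(\xi^k)<\lambda\ \Rightarrow\ i\notin P_k .\tag{5}$$

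The sequence $(P_k)$ is its *itinerary*.

For MDAL, the state is $\xi^k=(x^{k+1},p^k,a^k)$, with the norm given by $\|\xi\|^2=\gamma\|x\|_2^2+\mu\|p\|_2^2+\gamma\|a\|_2^2$. The polynomials are those in (4). The map $F_P$ sends $(x,p,a)$ to

$$a^+=\Theta_Pz,\qquad x^+=Q^{-1}\big(A^Ty+\gamma x+\mu D^T(2a^+-p)\big),\qquad p^+=Dx^++p-a^+ .\tag{6}$$

When $\gamma=0$, the components $x$ and $a$ do not enter (6), and we take $p$ alone as the state. Neither $F_P$ nor $\varphi_i$ depends on $\lambda$.

**Lemma 3.4.** *The system (4), (6) satisfies (H1) and (H2).*

*Proof.* The linear part $L_P$ is obtained by setting $y=0$. In that case

$$A^TAx^++\mu D^T(p^+-a^+)+\gamma(x^+-x)=0.\tag{7}$$

Taking the inner product of (7) with $x^+$, and using $p-p^+=a^+-Dx^+$, gives

$$\gamma\langle x-x^+,x^+\rangle+\mu\langle p-p^+,p^+\rangle=\|Ax^+\|_2^2+\mu\langle a^+,p-a^+\rangle .$$

Adding $\gamma\langle a-a^+,a^+\rangle$ yields

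$$\langle\xi-L_P\xi,L_P\xi\rangle=\|Ax^+\|_2^2+\sigma\langle\Theta_Pz,(I-\Theta_P)z\rangle\ge0,\tag{8}$$

which is the inequality in (H1).

Now let $\xi\in Z_P$. By (8), (6) and (7),

$$Ax^+=0,\qquad Dx^+=a^+,\qquad D^T(p-a^+)=0.\tag{9}$$

We have $b_P=(x_b,Dx_b,0)$ with $x_b=Q^{-1}A^Ty$. Since $\gamma x=\gamma x^+$, (9) gives $\langle b_P,\xi\rangle=\langle x_b,Qx^+\rangle=\langle y,Ax^+\rangle=0$. This proves (H1).

By (9), $a^+=\Theta_Pz$ is the orthogonal projection of $p$ onto the range of $D$. Suppose $\xi$ lies in $Z_P$ for every $P$ in a family $\mathcal B$ spanning $C$. Then $\Theta_Pz$ is the same for all $P\in\mathcal B$. Since $\theta\ne1$, it follows that $z_i=0$ for $i\in J(C)$. Hence $\Theta_Pz$, and therefore $L_P\xi$, is the same for all $P\in C$. Also, translation by $\xi$ does not change $\varphi_i$ for $i\in J(C)$. This proves (H2). □

### 3.3. Products of the branches

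For a finite word $w=P_0\cdots P_{k-1}$, write

$$F_w=F_{P_{k-1}}\circ\cdots\circ F_{P_0}=L_w+b_w,\qquad Z_w=\bigcap_jZ_{P_j}.$$

The empty word gives the identity, with $Z_w=X$. The next lemma is a version of known facts about products of paracontractions and affine projections [16, 17]. We include its proof.

**Lemma 3.5.** *Under (H1), there are $\rho\in(0,1)$ and $B<\infty$ with the following property. For every word $w$, the map $L_w$ is the identity on $Z_w$, preserves $Z_w^\perp$, and has norm at most $\rho$ on $Z_w^\perp$. Moreover, $b_w\in Z_w^\perp$ and $\|b_w\|\le B$.*

*Proof.* A linear map of norm at most one has the same fixed vectors as its adjoint. Hence $L_P$ and $F_P$ preserve the orthogonal complement of every subspace of $Z_P$. It remains to prove the two bounds, which we do by induction on the number of distinct letters of $w$.

Put $\delta^2=\|\xi\|^2-\|L_w\xi\|^2$. We claim that $\operatorname{dist}(\xi,Z_w)\le c\delta$, with $c$ independent of $w$. Write $w=w'Pw''$, where the displayed $P$ is the last letter to make a first appearance.

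By induction, $\operatorname{dist}(\xi,Z_{w'})\le c'\delta$, and so $\|L_{w'}\xi-\xi\|\le2c'\delta$. By (H1), $\|(I-L_P)L_{w'}\xi\|\le\delta$. Thus $\|(I-L_P)\xi\|\le(1+2c')\delta$. The seminorm $\operatorname{dist}(\xi,Z_{w'})+\|(I-L_P)\xi\|$ vanishes exactly on $Z_w$, and only finitely many such seminorms occur. The claim follows, and it gives $\rho$.

To bound $b_w$, cut $w$ from the left into minimal blocks containing all its letters, followed by a remainder. The remainder has fewer distinct letters, so its translation is bounded by an inductive constant $B'$. Each block is a word with fewer distinct letters followed by one letter, and it contracts $Z_w^\perp$ by the factor $\rho$. Therefore

$$\|b_w\|\le B'+\frac{B'+\max_P\|b_P\|}{1-\rho}.\qquad\square$$

In particular, all orbits are bounded. Also, for each $w$, the powers $F_w^j$ converge to an affine map at a linear rate.

### 3.4. Convergence analysis

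**Theorem 3.6.** *Under (H1) and (H2), there is a set $E\subset\mathbb R$ of Hausdorff dimension zero such that every orbit at a level $\lambda\notin E$ has an eventually periodic itinerary.*

We argue by induction on cubes. At each stage, we show that close approaches to a threshold are rare for most $\lambda$. Rare approaches force the long-run values of the $\varphi_i$ into a set of dimension zero. Any $\lambda$ outside that set is eventually not approached at all.

*Proof.* Fix an integer $R\ge1$, and let

$$\Omega=\{F_w(\xi):\|\xi\|\le R,\ w\text{ any word}\}.$$

This set is bounded by Lemma 3.5, contains the unit ball, and is invariant under every $F_P$. It suffices to treat orbits in $\Omega$ and then take the union of the exceptional sets over $R$.

Write $\|\cdot\|_\Omega$ for the supremum norm on $\Omega$. Word maps are nonexpansive and preserve $\Omega$, so they satisfy

$$\|G_n\circ\cdots\circ G_1-G_n'\circ\cdots\circ G_1'\|_\Omega\le\sum_j\|G_j-G_j'\|_\Omega .\tag{10}$$

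Call a family of word maps *thin* if there is $q$ such that, for every $t\ge2$, the family splits into at most $t^q$ classes of diameter at most $e^{-t}$. Finite unions and finite compositions of thin families are thin. The maps of the prefixes of an eventually periodic infinite word form a thin family, because the powers $F_w^j$ converge at a linear rate.

For a cube $C$, a *$C$-orbit at level $\lambda$* is a sequence $\xi^{k+1}=F_{P_k}(\xi^k)$ in $\Omega$ that has all $P_k\in C$ and obeys (5) for $i\in J(C)$. A segment of a $C$-orbit whose letters lie in a subcube $C'$ is the beginning of a $C'$-orbit.

Call a set $I\subset\mathbb R$ *good for $C$* if both of the following hold:

- every $C$-orbit with level in $I$ has an eventually periodic itinerary;
- the maps of all prefixes of these itineraries form a thin family.

Subsets of good sets are good. We prove the following claim by induction on $|J(C)|$. The full cube then gives the theorem.

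**Claim.** *Apart from a set of Hausdorff dimension zero, $\mathbb R$ is covered by countably many sets that are good for $C$.*

If $J(C)$ is empty, there is only one itinerary, and $\mathbb R$ is good. Otherwise, intersect the covers supplied by the induction hypothesis. It then suffices to cover one bounded set $I$ that is good for every proper subcube of $C$. From now on, "orbit" means a $C$-orbit with level in $I$, and $i$ ranges over $J(C)$.

**Epochs.** Cut an itinerary from the left into minimal blocks that span $C$. Call these blocks *epochs* and number them from $0$. If an infinite block that does not span $C$ is left over, it counts as the last epoch.

Every prefix of an epoch is a word in a proper subcube followed by at most one letter. Hence the maps of all these prefixes lie in one thin family $\mathcal G$, which contains the identity. Let $\mathcal G^n$ denote the family of $n$-fold compositions from $\mathcal G$. By (10), it splits into at most $(t+\log n)^{qn}$ classes of diameter at most $e^{-t}$.

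If time $k$ lies in epoch $n$, then $\xi^k=G(\xi^0)$, where $G\in\mathcal G^{n+1}$ contains $n$ complete epochs. By (H2), each complete epoch $w$ has $Z_w=Z_C$. So the linear part of $G$ fixes $Z_C$ and has norm at most $\rho^n$ on $Z_C^\perp$. Since $\varphi_i$ is invariant along $Z_C$,

$$|\varphi_i(G\xi)-\varphi_i(G\xi')|\le K\rho^n\qquad(\xi,\xi'\in\Omega).\tag{11}$$

We choose $K\ge1$ so that it is also a Lipschitz constant for every $\varphi_i$ on $\Omega$.

Let $V$ be the space of polynomials that vanish at $0$ and have degree at most $\max(1,\max_i\deg\varphi_i)$. Put $d=\dim V$, and fix a Euclidean norm $|\cdot|\ge\|\cdot\|_\Omega$ on $V$. For $g=\varphi_i\circ G$, write $\tilde g=g-g(0)\in V$. After enlarging $K$, (11) gives $|\tilde g|\le K\rho^n$ for the maps $G$ just described.

**Step 1: resonant levels.** For $n\ge2$, let $E_n$ be the set of $\lambda\in I$ for which there exist

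- an integer $0\le s\le d$ and a point $\xi\in\Omega$,
- functions $g_r=\varphi_{i_r}\circ G_r$ with $G_r\in\mathcal G^{n+1}$, for $0\le r\le s$,
- real numbers $c_0,\dots,c_{s-1}$,

such that

$$\sum_{r<s}|c_r|\le\tfrac12,\qquad \Big\|\tilde g_s-\sum_{r<s}c_r\tilde g_r\Big\|_\Omega\le e^{-n^2},\qquad |g_r(\xi)-\lambda|\le e^{-n^2}\quad(0\le r\le s).\tag{12}$$

The *type* of such data consists of $s$, the indices $i_r$, and the classes of the $G_r$ in a partition of $\mathcal G^{n+1}$ of diameter $e^{-n^2}$. There are $e^{O(n\log n)}$ types.

Suppose $\lambda$ and $\lambda'$ have data of the same type, with points $\xi$ and $\xi'$. Let $g_r,c_r$ be the data for $\lambda$. Then $|g_r(\xi')-\lambda'|\le(K+1)e^{-n^2}$, and so

$$|g_r(\xi)-g_r(\xi')-(\lambda-\lambda')|\le(K+2)e^{-n^2}.$$

By (12), the function $g_s-\sum_rc_rg_r$ varies by at most $2e^{-n^2}$ on $\Omega$. Therefore

$$\tfrac12|\lambda-\lambda'|\le\Big|1-\sum_rc_r\Big|\,|\lambda-\lambda'|\le\big(2+\tfrac32(K+2)\big)e^{-n^2}.$$

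So $E_n$ is covered by $e^{O(n\log n)}$ sets of diameter $O(e^{-n^2})$. Consequently $\limsup_nE_n$ has Hausdorff dimension zero. The rest of $I$ is the increasing union of the sets $I_\nu=I\setminus\bigcup_{n\ge\nu}E_n$. We fix a large $\nu$ and restrict attention to levels in $I_\nu$.

**Step 2: close approaches are rare.** Call an epoch *$t$-critical* if $|\varphi_i(\xi^k)-\lambda|\le e^{-t}$ for some $i$ and some time $k$ in that epoch. We first show that, for $j\ge0$, no orbit has $t$-critical epochs $j+n_0,\dots,j+n_d$ with

$$n_0\ge\nu,\qquad n_s\ge n_{s-1}^3\quad(1\le s\le d),\qquad n_d^2\le t.\tag{13}$$

Suppose one does, and let $\xi$ be its state at the start of epoch $j$. We obtain functions $g_s=\varphi_{i_s}\circ G_s$ with $G_s\in\mathcal G^{n_s+1}$ such that

$$|g_s(\xi)-\lambda|\le e^{-t},\qquad |\tilde g_s|\le K\rho^{n_s}\le1 .$$

The $d+1$ vectors $\tilde g_s\in V$ are linearly dependent. Hence there is a first $s$ for which $\tilde g_s$ lies within $e^{-n_s^2}$ of the span of its predecessors. Let $\sum_{r<s}c_r\tilde g_r$ be its orthogonal projection onto that span.

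If $s\ge1$, the predecessors span a parallelepiped of volume at least $e^{-dn_{s-1}^2}$, by the minimality of $s$. Cramer's rule and Hadamard's inequality give

$$|c_r|\le K\rho^{n_s}e^{dn_{s-1}^2}\le K\rho^{n_s}e^{dn_s^{2/3}}\le\frac1{2d},$$

since $\nu$ is large. Thus, whether $s=0$ or $s\ge1$, (12) holds with $n=n_s\ge\nu$. This contradicts $\lambda\in I_\nu$.

We now turn this into a density bound. Let $u$ be a large integer, and put $\ell_s=u^{6^s}$. We show the following by induction on $s\le d$. If a set has at least $2^{s-d}\ell_s/\sqrt u$ elements and lies in an interval of $\ell_s$ integers, then it contains $j,j+n_0,\dots,j+n_s$ with $n_0\ge\nu$, $n_r\ge n_{r-1}^3$ for $1\le r\le s$, and $n_s<\ell_s$.

For $s=0$, take the smallest and largest elements. This works once $2^{-d}\sqrt u\ge\nu+1$.

For $s\ge1$, let $h$ be the largest element, and delete the elements greater than $h-\ell_{s-1}^3$. For large $u$ this deletes at most half of the set. Split the interval into subintervals of length $\ell_{s-1}$. One of them contains at least $2^{s-1-d}\ell_{s-1}/\sqrt u$ of the remaining elements. Apply the induction hypothesis there, and put $n_s=h-j$. Then $n_s\ge\ell_{s-1}^3>n_{s-1}^3$, as required.

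Take $t=\ell_d^2$ and $n=\ell_d^3$. Since (13) is impossible, any $\ell_d$ consecutive epochs include fewer than $\ell_d/\sqrt u$ that are $t$-critical. Hence there are arbitrarily large $n$ for which, with $t=n^{2/3}$ and $c=6^{-d-1}$,

$$\text{at most } n^{1-c}\text{ of the epochs }0,\dots,n-1\text{ of any orbit are }t\text{-critical.}\tag{14}$$

**Step 3: the long-run values have dimension zero.** Let $Y_n$ be the set of all values $\varphi_i(\xi^k)$, where the orbit has level in $I_\nu$ and $k$ lies in an epoch numbered at least $n$. By discarding initial epochs, we may assume that this number is exactly $n$.

For $n$ as in (14), assign to each such value a code consisting of:

- the index $i$, and the cells containing $\lambda$ and $\xi^0$ in fixed partitions of $I$ and $\Omega$ into $e^{O(t)}$ cells of diameter at most $e^{-t}/(4K)$;
- the set of $t$-critical epochs among $0,\dots,n-1$, and the class of the map of each of them in a partition of $\mathcal G$ of diameter $e^{-n}$;
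- the class, in the same partition, of the map of the part of epoch $n$ that precedes time $k$.

By (14) and thinness, the number of codes is

$$\exp O\big(n^{2/3}+n^{1-c}\log n\big)=e^{o(n)}.$$

Consider two orbits with the same code. We show by induction on $j<n$ that the maps of their $j$-th epochs differ by at most $e^{-n}$. For a critical epoch this is part of the code.

At the start of a noncritical epoch, (10) shows that the two states differ by at most

$$e^{-t}/(4K)+ne^{-n}\le e^{-t}/(2K).$$

The two values of $\varphi_i-\lambda$ therefore differ by less than $e^{-t}$, while each exceeds $e^{-t}$ in modulus. So both orbits choose the same letter. Applying that letter does not increase their distance, and the argument repeats until the epoch ends. The two epochs are thus the same word, which completes the induction.

By (10) and (11), two values with the same code differ by at most $K(n+1)e^{-n}+K\rho^n$. For infinitely many $n$, then, $Y_n$ is covered by $e^{o(n)}$ intervals whose lengths are exponentially small in $n$. Therefore $Y=\bigcap_n\overline{Y_n}$ has Hausdorff dimension zero.

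**Step 4: periodicity and thinness.** The set $I_\nu\setminus Y$ is a countable union of sets $I'$ such that, for some $n\geq1$ and $\delta>0$,

$$\operatorname{dist}(I',Y_n)>\delta,\qquad \operatorname{diam}I'\le\delta/2 .$$

We show that each such $I'$ is good for $C$.

If an orbit with level in $I'$ reaches epoch $n$, call the part starting there its *tail*. On every tail, $|\varphi_i(\xi^k)-\lambda|>\delta$ for all $i$. Take two tail states, from the same orbit or from different orbits, at distance at most $\delta/(2K)$. By the argument in Step 3, they have the same future itinerary. Since $\Omega$ is bounded, there are only finitely many tail itineraries, and each is eventually periodic.

An orbit that does not reach epoch $n$ has an infinite last epoch. It is therefore eventually an orbit of a proper subcube, and its itinerary is eventually periodic by induction.

Finally, every prefix map is an element of $\mathcal G^n$, possibly followed by a prefix map of one of the finitely many tail itineraries. These maps form a thin family. So $I'$ is good, and the claim and the theorem follow. □

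### 3.5. Proofs of the main results

*Proof of Theorem 3.1.* By Lemma 3.4 and Theorem 3.6, the itinerary is eventually periodic for $\lambda\notin E$. Let $w$ be its period word. By Lemma 3.5, the powers $F_w^j$ converge at a linear rate, so $\xi^k$ approaches a periodic sequence at a linear rate. Given $P_k$, the vectors $a^{k+1}$, $v^{k+1}$ and $x^{k+2}$ are affine functions of $\xi^k$. This proves part 1.

The partial sums of a periodic sequence with mean zero are bounded, and the errors $O(\varrho^k)$ are summable. This gives the rate $O(1/k)$. For the binomial means, expand the periodic sequence in roots of unity. The binomial mean of $\zeta^j$ is $((1+\zeta)/2)^k$, which decays at a linear rate whenever $|\zeta|\le1$ and $\zeta\ne1$. Applying this to the nontrivial roots of unity and to $\zeta=\varrho$ proves part 2. □

*Proof of Corollary 3.2.* There are finitely many choices of $T$, so fix one. Call $y$ *bad* if some orbit at level $\lambda$ has an itinerary that is not eventually periodic. The set of bad $y$ is the projection of a Borel set of triples $(y,\xi^0,(P_k))$. It is therefore analytic, and hence Lebesgue measurable.

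Multiplying an orbit for $(y,\lambda/s^2)$ by $s>0$ gives an orbit for $(sy,\lambda)$ with the same itinerary, and conversely. By Theorem 3.6, the bad set meets each ray from the origin in a null set. Integration in polar coordinates finishes the proof. □

*Proof of Proposition 3.3.* (a) There are countably many eventually periodic words. Along each of them, the values $\varphi_i(\xi^k)$ generated from the fixed initial point have countable closure. So for $\lambda$ outside $E$ and a further countable set,

$$\inf_{i,k}|\varphi_i(\xi^k)-\lambda|>0 .$$

Along a fixed itinerary, $\xi^k$ is a linear function of $y$ and the initial point. Its norm as a linear map is bounded uniformly in $k$, by Lemma 3.5 applied to a basis of data vectors. Small changes of $\lambda$, $y$ and the initial point therefore preserve the whole itinerary, which proves (a).

(b) Average the third line of (2), the optimality condition of its first line, and the identity

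$$\sigma(z^k-a^{k+1})=\mu v^{k+1}+\gamma(a^k-a^{k+1}).$$

The first two give the stated equations. In the identity, the $i$-th entry on the left vanishes when coefficient $i$ is kept. Otherwise it has modulus at most $\sqrt{2\lambda\alpha_i\sigma}$. This gives the bound on $v_i^*$. If $f_i=0$, then $a_i^k$ is eventually zero.

Suppose all $f_i\in\{0,1\}$. Then the pattern is eventually constant and the iterates converge. The kept coefficients in $T$ have nonzero limits. By the equations just proved, $x^*$ minimizes the data term on the subspace

$$\{x:(Dx)_i=0\text{ whenever }f_i=0\}.$$

Near $x^*$, the penalty is constant on this subspace and larger by at least $\lambda\min_i\alpha_i$ off it. Hence $x^*$ is a local minimizer. □

## 4. Examples

### 4.1. Averaging is necessary

Take $A=D=y=\alpha_1=1$, $T=\{1\}$, $\beta=\infty$, $\mu=1/3$ and $\gamma=0$, and put $\tau=\sqrt{6\lambda}$. Then (6) becomes

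$$p^+=\tfrac34+\tfrac34p\quad(|p|<\tau),\qquad p^+=\tfrac34+\tfrac14p\quad(|p|>\tau).$$

The two branches have the fixed points $3$ and $1$. So for $1<\tau<3$ no orbit converges.

For $15/13<\tau<21/13$ there is an attracting cycle $15/13\leftrightarrow21/13$, on which $x^*=21/26$. The only local minimizers of (1) are $0$ and $1$. Thus the limit of the means need not be a local minimizer.

### 4.2. The means can diverge

The next construction uses the mechanism of Bowen's example of a heteroclinic cycle without time averages (see Takens [18]). The orbit alternates between two periodic regimes and stays in them for geometrically growing times.

**Theorem 4.1.** *Let $A=I\in\mathbb R^{4\times4}$, and let $D\in\mathbb R^{5\times4}$ have orthonormal columns orthogonal to $\mathbf 1=(1,1,1,1,1)^T$. Let $T=\{1,\dots,5\}$, $\alpha_i=1$, $\beta=\infty$ and $\lambda=115^2/2$. For every sufficiently small $\gamma\ge0$, with $\mu=1-\gamma$, there are $y$ and $x^{\rm ref}$ for which the means $\bar x^k$ of (2), started from $(x^{\rm ref},Dx^{\rm ref},0)$, do not converge. This holds for every choice at ties.*

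*Proof.* Here $Q=2I$, and the threshold for $|z_i|$ is $\tau=115$. We use the full state $(x,p,a)$ even when $\gamma=0$, so that the maps (6) depend continuously on $\gamma$.

**A quantity unaffected by switching.** Put $\pi(\xi)=\gamma x+\mu D^Tp$. By (6), for every pattern $P$,

$$\pi(F_P\xi)-y=\tfrac12\big(\pi(\xi)-y\big).\tag{15}$$

Define $c\in\mathbb R^4$ by $Dc=(1,1,-2,0,0)^T$, and take $x^{\rm ref}=y+2\varepsilon c$ with $\varepsilon>0$ small. Then $\xi^0=(y,Dy,Dy)+O(\varepsilon)$, and

$$\pi(\xi^k)-y=\varepsilon_kc,\qquad \varepsilon_k:=2^{-k}\varepsilon .$$

**The case $\gamma=\varepsilon=0$.** Let $Dy=(111,-99,200,200,-412)^T$. On the invariant set $\{\pi=y\}$ we have $z=p=Dy+s\mathbf 1$, and (6) gives $s^+=\frac15\sum_{i\notin P}p_i$. For $|s|\le20$, three patterns occur.

| Range of $s$ | Pattern | $s^+$ |
|---|---|---|
| $-16<s<4$ | $U_0=\{3,4,5\}$ | $(12+2s)/5$ |
| $s>4$ | $U_1=\{1,3,4,5\}$ | $(s-99)/5$ |
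| $s<-16$ | $U_2=\{2,3,4,5\}$ | $(s+111)/5$ |

We distinguish two regimes.

- *Regime 1* repeats the word $w_1=U_0$, of length $l_1=1$. Its fixed point $\eta_1$ has $s=4$, where $h_1:=z_1-\tau$ vanishes. Its exit letter is $U_1$.
- *Regime 2* repeats the word $w_2=U_2U_1$, of length $l_2=2$. Its cycle is $-16\leftrightarrow19$. The fixed point $\eta_2$ of $F_{w_2}$ has $s=-16$, where $h_2:=z_2+\tau$ vanishes. Its exit letter is $U_0$.

The *entry points* of regime 1 are $(y,Dy,Dy)$ and $F_{U_0}\eta_2$, with $s=0$ and $s=-4$. The entry point of regime 2 is $F_{U_1}\eta_1$, with $s=-19$. After $n$ periods from these three points, the relevant $h_j$ equals, respectively,

$$-4(2/5)^n,\qquad -8(2/5)^n,\qquad -3(1/25)^n .\tag{16}$$

Along these orbits, the only threshold inequality whose margin tends to zero is $h_j<0$ at the start of a period. Likewise, at $\eta_j$ all inequalities required by the exit letter are strict, except the one involving $h_j$.

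**Persistence for small $\gamma$.** The following four facts hold for all small $\gamma\ge0$.

(i) By (15), $L_{w_j}$ preserves $\ker\pi$ and acts on the quotient as multiplication by $2^{-l_j}$. At $\gamma=0$, its eigenvalues on $\ker\pi$ are zero, apart from a simple eigenvalue $\kappa_1=2/5$ or $\kappa_2=1/25$. So for small $\gamma$ there is a simple real eigenvalue $\kappa_j\in(0,2^{-l_j})$, and the other eigenvalues on $\ker\pi$ stay near zero. The fixed point $\eta_j$ is unique, lies in $\{\pi=y\}$, and is linear in $y$ and continuous in $\gamma$.

(ii) We can choose $y$, continuously in $\gamma$, so that $h_j(\eta_j)=0$ for $j=1,2$. Indeed, take $Dy=(t_1,t_2,200,200,-400-t_1-t_2)^T$. The two conditions are affine in $(t_1,t_2)$. At $\gamma=0$ they read

$$4t_1+t_2=3\tau,\qquad t_1+29t_2=-24\tau ,$$

and this system is nonsingular, with solution $(111,-99)$.

(iii) By (i), there is a unique vector $u_j$ with $\pi(u_j)=c$ and $L_{w_j}u_j=2^{-l_j}u_j$. It is continuous in $\gamma$. At $\gamma=0$, the first two entries of its $p$-component have a common value $g$. This value satisfies

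$$\frac g2=\frac12+\frac{2g}5\quad(j=1),\qquad \frac g4=\frac14+\frac15\Big(\frac12+\frac g5\Big)\quad(j=2).$$

So $g=5$ or $g=5/3$. Hence $z_j(u_j)>0$ for small $\gamma$.

(iv) Let $\zeta$ be an entry point of regime $j$. Since $\zeta-\eta_j\in\ker\pi$, the spectral decomposition gives, uniformly for small $\gamma$,

$$\|F_{w_j}^n\zeta-\eta_j\|=O(\kappa_j^n),\qquad h_j(F_{w_j}^n\zeta)=\kappa_j^n\big(b+O(2^{-n})\big).$$

Here $b$ is continuous in $\gamma$ and, by (16), negative at $\gamma=0$. Using continuity for the finitely many small $n$, we obtain $-h_j(F_{w_j}^n\zeta)\asymp\kappa_j^n$ for all $n\ge0$. All the other threshold inequalities keep a positive margin.

**The length of a stay.** Fix such a $\gamma$. Suppose that at time $k$

$$\xi^k=\zeta+\varepsilon_kr,\qquad \pi(r)=c,\qquad \|r\|\le H,\tag{17}$$

where $\zeta$ is an entry point of regime $j$, $H\geq1$, and $H\varepsilon$ is small. We have $r-u_j\in\ker\pi$. Hence, as long as the orbit follows $w_j$, its state after $n$ periods is

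$$F_{w_j}^n\zeta+\varepsilon_k2^{-l_jn}u_j+O(H\varepsilon_k\kappa_j^n).\tag{18}$$

The inequalities that have a positive margin remain valid. In $h_j$, the first term of (18) contributes a negative amount of order $\kappa_j^n$, which absorbs the error term. The second term contributes a positive amount of order $\varepsilon_k2^{-l_jn}$.

Since $2^{-l_j}>\kappa_j$, the orbit leaves the regime after some number $n\ge1$ of periods. However ties are resolved, $h_j\ge0$ after $n$ periods and $h_j\le0$ after $n-1$ periods. Therefore

$$\kappa_j^n\asymp\varepsilon_k2^{-l_jn},\tag{19}$$

with constants independent of $H$.

At the exit time $k'=k+l_jn$, (18) and (19) place the state within $O(\varepsilon_{k'})$ of $\eta_j$, again with a constant independent of $H$. The exit letter is then applied. So (17) holds at time $k'+1$ for the other regime, with $\|r\|\le H_0$ for some $H_0$ independent of $H$.

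Choose $H\ge H_0$ large enough for (17) to hold at time $0$, and then choose $\varepsilon$ small. The orbit now alternates between the two regimes forever.

By (19), a stay in regime $j$ that begins at time $k$ lasts

$$\chi_jk+O(1)\ \text{ steps},\qquad \chi_j=\frac{l_j\log2}{\log(2^{-l_j}/\kappa_j)}>0 .$$

Suppose the means of the coefficient $a_2^k$ converged. Since the length of a stay is proportional to its starting time, the averages over the individual stays would converge to the same limit. But these averages tend to $0$ in regime 1 and to $-\tau/2$ in regime 2. So the means $\bar a^k$ diverge.

Finally, $v^k$ is bounded, so the third line of (2) gives $D\bar x^k-\bar a^k=O(1/k)$. Hence $\bar x^k$ diverges. □

## 5. Conclusions

For every tight frame, degradation matrix and choice of penalty parameters, the MDAL iterates are asymptotically periodic and their means converge, provided that $\lambda$ avoids a set of Hausdorff dimension zero. Theorem 4.1 shows that this set can contain parameters at which the means diverge. When the conclusion holds, binomial averaging reaches the same limit at a linear rate.

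The results concern exact arithmetic and do not assert global optimality. They also give no explicit bound on the period or on the length of the transient. Obtaining such bounds for the B-spline framelets used in practice remains open.
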